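# The Price of Discrete Time for Online Scheduling of Real-time Jobs on Multiprocessors

Claude

*Autonomous unpublished manuscript*

## Abstract

Cho and Easwaran schedule periodic tasks online with a flow network that reserves fluid capacity for future jobs. For discrete time, they replace it with a pseudo-polynomial network derived from a boundary-fair schedule. We ask whether a continuous-time online scheduler can simply be rounded, and how many additional processors this takes if no deadline may be missed. Processors are identical and job parameters are integers, so offline rounding is free. We show that rounding is also free for the fluid network: the first window of any complete flow can be made integral while the remaining work still fits. For general online schedulers it is not free. For every $M=4^r$, we construct a family of inputs that can be scheduled online on $M$ processors in continuous time, but needs more than $M+\frac1{16}\log_2M-\frac12$ processors online in discrete time. Its relative deadlines are below $2M$. Conversely, if relative deadlines are at most a known bound $D$, every online continuous-time scheduler can be rounded online with $O(\log^2D)$ additional processors. The worst-case price of discrete time, over all numbers of processors, thus lies between $\Omega(\log D)$ and $O(\log^2D)$.

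## 1 Introduction

Multiprocessor real-time schedulers are often designed in continuous time, where a job may receive any fraction of a time unit. An operating system driven by a clock tick allocates whole units. If all jobs are known in advance and have integer parameters, the difference does not matter. Feasible schedules are then flows in a network with integer capacities (Horn, 1974), and such a network has an integral maximum flow.

This argument rounds the whole schedule at once. An online scheduler must round the current slot before it sees later arrivals. Discrete-time algorithms have therefore been designed separately from continuous-time ones.

The scheduler fn-EDF of Cho and Easwaran (2018) is a clear instance. Its continuous-time version uses a small network with fractional capacities. Its discrete-time version simulates the boundary-fair algorithm BF over a look-ahead interval to obtain integer capacities. We ask whether the second construction is needed, and what such a conversion costs in general.

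### 1.1 Motivational examples

Consider the periodic tasks of Table 1 on two processors.

**Table 1.** A task set whose fluid network has no integral complete flow

| Task | Execution time $C_i$ | Period $P_i$ | Utilization $u_i$ |
|---|---|---|---|
| $\tau_1$ | 1 | 2 | 1/2 |
| $\tau_2$ | 2 | 3 | 2/3 |
| $\tau_3$ | 5 | 6 | 5/6 |

At time 0, the network has windows $[0,2)$, $[2,3)$ and $[3,6)$. After the fluid shares of future jobs are subtracted, their capacities are $4$, $3/2$ and $5/2$. The active jobs need all eight units, so no complete flow is integral.

Only the first window is executed, however, and fn-EDF allocates $(1,\frac32,\frac32)$ there. Rounding in favor of the earlier deadline gives $(1,2,1)$. This leaves four units of $\tau_3$, of which the later windows can take only $7/2$. The other rounding, $(1,1,2)$, leaves work that still fits. We will show that a safe rounding always exists.

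A general scheduler need not describe its future by capacities. It may give half a unit to each of many jobs. Depending on later arrivals, it may then run some of them without interruption until their deadlines. If one of those jobs was rounded down, the missing half unit cannot be recovered on any number of processors. A small lag for each job is therefore not enough.

### 1.2 Contribution

All results assume identical processors, integer job parameters, and free preemption and migration.

(1) We prove that the first window of a complete flow in the active-job network can be rounded with no additional processor, whatever the real capacities are (Theorem 1). For $N$ tasks on $M$ processors, the rounding takes $O(NM)$ arithmetic operations after sorting. Hence fn-EDF needs neither BF nor a pseudo-polynomial network in discrete time.

(2) We prove that continuous time is strictly more powerful than discrete time for online scheduling of general job sequences. No constant number of additional processors closes the gap (Theorem 2).

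(3) We prove that $O(\log^2D)$ additional processors always close it, where $D$ is a known bound on relative deadlines (Theorem 3). The bound does not depend on the number of processors, the number of jobs, or the scheduler being rounded.

To our knowledge, (2) is the first separation of the two time models for online deadline feasibility, and (3) is the first general conversion with polylogarithmic additive cost. A factor of $\log D$ remains between the two bounds.

**Table 2.** Additional processors needed to meet all deadlines in discrete time

| Continuous-time schedule | Additional processors | Reference |
|---|---|---|
| Arbitrary, offline | 0 | Horn (1974); Bonifaci and Marchetti-Spaccamela (2010) |
| Online, constant rate per task | 0 | Baruah et al. (1996); Srinivasan and Anderson (2006) |
| Online, any complete flows of the fluid network | 0 | Section 2.2 |
| Online, each job's allocation fixed on arrival | 0 | Section 2.2 |
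| Online, arbitrary (worst case) | $\Omega(\log D)$ and $O(\log^2D)$ | Sections 2.3–2.5 |

Section 2 contains the algorithms and proofs. Section 3 discusses their limits, Section 4 reviews related work, and Section 5 concludes.

## 2 Scheduling Algorithms

### 2.1 System model

A job $j$ has an arrival time $a_j\ge0$, an execution time $C_j$ and an absolute deadline $d_j$. These are integers with $1\le C_j\le d_j-a_j$. Finitely many jobs arrive at each time. *Slot* $t$ is the interval $[t-1,t)$, and job $j$ is *active* in it if $a_j<t\le d_j$.

A *continuous-time schedule* gives each active job an amount $x_j(t)\in[0,1]$ in slot $t$. The *load* of the slot is $\sum_jx_j(t)$. By the wrap-around rule of McNaughton (1959), the schedule can be executed on $M$ processors exactly when every load is at most $M$. A *discrete-time schedule* has all amounts in $\{0,1\}$, and we mark its quantities with a hat.

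A job meets its deadline if it receives at least $C_j$ in total. Any surplus is idle time. The *laxity* of job $j$ at time $t\in[a_j,d_j]$ is

$$\lambda_j(t)=d_j-a_j-C_j-\sum_{s=a_j+1}^{t}\bigl(1-x_j(s)\bigr).$$

The job meets its deadline if and only if its laxity never becomes negative.

Schedulers are deterministic. A scheduler is *online* if its allocation in slot $t$ depends only on the jobs with $a_j<t$.

### 2.2 Rounding the flow network

Let $J$ be a set of $N$ jobs that have arrived by time $b_0$, with integer remaining execution times $c_j$. Let $b_0<b_1<\dots<b_K$ be integers that include their deadlines. Window $W_k=[b_{k-1},b_k)$ has length $l_k$ and a real capacity $Cap(W_k)\in[0,Ml_k]$.

A *complete flow* consists of numbers $X_{j,k}\in[0,l_k]$, equal to zero when $b_k>d_j$, such that

$$\sum_kX_{j,k}=c_j,\qquad \sum_jX_{j,k}\le Cap(W_k).$$

For $A\subseteq J$, let $n_k(A)$ count the jobs of $A$ with $d_j\ge b_k$, and define

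$$f(A)=\sum_{k\ge2}\min\{l_kn_k(A),\,Cap(W_k)\}.$$

Write $y(A)=\sum_{j\in A}y_j$. By the max-flow min-cut theorem, a work vector $y\ge0$ fits into $W_2,\dots,W_K$ if and only if $y(A)\le f(A)$ for all $A$.

Taking floors usually destroys submodularity, as the function $|A|/2$ shows. Here it does not, because the sets of windows available to the active jobs are nested.

**Lemma 1.** (Integer part) *The function $\lfloor f\rfloor$ is submodular.*

*Proof.* Take $A\subseteq J$ and distinct $i,j\notin A$ with $d_i\le d_j$. Let $q$ be the total length of the windows $W_k$ with $k\ge2$, $b_k\le d_i$ and $Cap(W_k)\ge l_k(n_k(A)+1)$.

Adding $i$ to $A$ raises the term of each such window by $l_k$. Adding $i$ to $A+j$ raises each of these terms by at most $l_k$. It changes no other term, because every other window available to $i$ is already saturated by $A+j$. Thus

$$f(A+i)-f(A)\ \ge\ q\ \ge\ f(A+i+j)-f(A+j).$$

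Since $q$ is an integer, both inequalities also hold for $\lfloor f\rfloor$. They give the local condition for submodularity, which is symmetric in $i$ and $j$. ∎

**Theorem 1.** *For every complete flow $X$, there is a complete flow $X'$ such that*

$$X'_{j,1}\in\{\lfloor X_{j,1}\rfloor,\lceil X_{j,1}\rceil\}\ \text{ for all }j,\qquad \sum_jX'_{j,1}\le\Bigl\lceil\sum_jX_{j,1}\Bigr\rceil.$$

*Once the deadlines are sorted, the numbers $X'_{j,1}$ can be found in $O((N+K)M)$ arithmetic operations.*

*Proof.* The vector $y^*_j=c_j-X_{j,1}$ fits into the later windows. Start with $y_j=\lfloor y_j^*\rfloor$. Scan the jobs in any order, and raise $y_j$ to $\lceil y_j^*\rceil$ whenever the resulting vector still fits.

Call $A$ *tight* if $y(A)=\lfloor f(A)\rfloor$. A job whose increase is refused belongs to a tight set, and that set stays tight. Since $y\le\lfloor f\rfloor$ on all sets, Lemma 1 implies that a union of tight sets is tight. Let $A$ be the union of all tight sets at the end. Then

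$$y(J)=\lfloor f(A)\rfloor+\sum_{j\notin A}\lceil y_j^*\rceil>y^*(J)-1.$$

So $X'_{j,1}=c_j-y_j$ has the required properties, and it extends to a complete flow because $y$ fits.

Testing job $j$ amounts to minimizing $f(A)-y(A)$ over the sets that contain $j$. List the windows from last to first, placing each job just before the window that ends at its deadline. A set $A$ is then a path in a layered graph whose state is the number of jobs chosen so far, capped at $M$. Choosing job $i$ costs $-y_i$, and the cost of a window depends only on the state.

Compute all distances to the last layer once. Then scan the jobs in list order while maintaining distances from the first layer. Each layer, including its test, takes $O(M)$ operations. ∎

Now consider periodic or sporadic implicit-deadline tasks with integer arrival times and $u_i=C_i/P_i\le1$. The *fluid network* of Cho and Easwaran takes the deadlines of the active jobs as boundaries and sets

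$$Cap(W_k)=\Bigl(M-\sum u_i\Bigr)l_k,$$

where the sum is over the tasks with no arrived job covering $W_k$. If some task has no active job, we add the boundary $b_0+1$. Then no job can arrive strictly inside $W_1$.

**Corollary 1.** *(a) Suppose $\sum_iu_i\le M$. At each boundary, choose any complete flow of the fluid network, round it by Theorem 1, and execute the first window. This is always possible, and it meets all deadlines in discrete time on $M$ processors.*

*(b) Suppose a continuous-time scheduler fixes the whole allocation of each job on arrival, and meets all deadlines on $M$ processors. Then an online discrete-time scheduler meets them on $M$ processors.*

*Proof.* (a) Integer amounts of at most $l_1$, with total at most $Ml_1$, can be executed by the wrap-around rule with integer switching times. By Theorem 1, the remaining work fits into the later windows. Spread it evenly within each window.

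When a job of $\tau_i$ arrives, give it $u_i$ in each of its slots. This is exactly the reservation that its arrival releases. Summing over the new windows gives a complete flow. By induction, a complete flow exists at every boundary, so no job has work left at its deadline.

(b) Use unit windows, each with capacity equal to the load planned there so far. A new job adds its own plan to both the flow and the capacities. The same induction applies. ∎

### 2.3 A lower bound for general schedulers

The next construction makes rounding errors accumulate along a binary tree. Each level adds an error that the discrete-time scheduler cannot cancel against work it did in advance.

**Theorem 2.** *Let $r\ge1$ and $M=4^r$. There is a finite family of inputs, with relative deadlines below $2M$, such that:*

1. *one online continuous-time scheduler meets all deadlines of every input on $M$ processors;*
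2. *if an online discrete-time scheduler does so on $M+\Delta$ processors, where $\Delta\ge0$, then $\Delta>r/8-1/2$.*

*Proof.* Let $n=2^r$. A *node* is an integer $v\in\{1,\dots,n-1\}$. It has height $h$ if it is an odd multiple of $2^{h-1}$. Its *block* is then

$$B(v)=\{v-2^{h-1}+1,\dots,v+2^{h-1}\}.$$

The singletons of $\{1,\dots,n\}$ are blocks of height 0. Thus $B(v)$ is the union of two blocks of height $h-1$, one at most $v$ and one above $v$.

Assign the nodes to distinct slots $t(v)\in\{1,\dots,n-1\}$ in nondecreasing order of height. Let $\rho(v)$ count the nodes $w>v$ with $t(w)>t(v)$.

*The inputs.* An input is specified by two kinds of choices.

- For each node $v$ and each *class* $m\in\{1,\dots,n\}$, a *long job* $(v,m)$ may arrive at the start of slot $t(v)$. Its deadline is $mn+v$ and its initial laxity is $m+\rho(v)$. Its execution time is positive because $\rho(v)\le n-1-t(v)$.
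- For each class $m$, an index $i_m\in\{1,\dots,n\}$ determines a *test slot* $mn+i_m$.

The continuous-time scheduler $\mathcal A$ treats the active long jobs as follows.

- In slot $t(v)$, job $(w,m)$ receives $0$, $\frac12$ or $1$ according as $w<v$, $w=v$ or $w>v$.
- In the test slot of class $m$, jobs of class $m$ receive $\frac12$ and the others receive $0$.
- In all other slots, every active long job receives $1$.

Call the slots $t(v)$ and the test slots *filled*. At the start of each filled slot, the input also releases unit jobs due at the end of that slot. Their number is the largest that keeps the load of $\mathcal A$ at most $M$, and $\mathcal A$ runs them all. Its load in a filled slot is therefore at least $M-\frac12$.

There are at most $n(n-1)<M$ long jobs. Hence the load never exceeds $M$, and at least one unit job announces each test slot. So $\mathcal A$ is online.

Job $(v,m)$ loses $\frac12+\rho(v)$ laxity in the first $n-1$ slots. It loses $m-1$ in the test slots of earlier classes, and a further $\frac12$ if $v\ge i_m$. Thus it meets its deadline. Call it *critical* if $v\ge i_m$. A critical job receives exactly its execution time from $\mathcal A$.

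*Deficits.* Fix an online discrete-time scheduler that succeeds on the whole family with $M+\Delta$ processors, and put $\delta=\Delta+\frac12$. The *deficit* of a job is the sum of $x_j(t)-\hat x_j(t)$ over the slots so far. Both schedulers run all unit jobs. Hence, in a filled slot, the total deficit of the long jobs decreases by at most $\delta$.

Let $F_m(i)$ be the current total deficit of the jobs $(w,m)$ with $w\ge i$. For indices $p_1,\dots,p_n$, consider the change of $\sum_mF_m(p_m)$ in slot $t(v)$.

- If all $p_m\le v$, every long job left out of the sum receives $0$ from $\mathcal A$, so its deficit does not increase. The sum therefore decreases by at most $\delta$.
- If all $p_m>v$, every job in the sum receives $1$ from $\mathcal A$. The sum does not decrease.

*The adversary.* For each block $B$ we choose pointers $p_m(B)\in B$ and write $G(B)=\sum_mF_m(p_m(B))$. The pointers of a singleton are fixed at time 0, and those of $B(v)$ at time $t(v)$. We claim that a block $B$ of height $h$ satisfies

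$$G(B)\ge hn/4-\delta t\tag{1}$$

at every time $t\le n-1$ from then on.

Once its pointers are fixed, a block lies on one side of each node processed later. So $G(B)$ decreases by at most $\delta$ per slot, and it suffices to prove (1) when the pointers are chosen. For singletons this is immediate.

Consider a node $v$ whose block has halves $B'$ and $B''$. For each class $m$, put $p=p_m(B')\le v<p'=p_m(B'')$. Release $(v,m)$ exactly when the number of jobs $(w,m)$ already released with $p\le w<p'$ is even.

After slot $t(v)$, every released long job has a deficit in $\mathbb Z+\frac12$. The difference $F_m(p)-F_m(p')$ is a sum of an odd number of these deficits, so its absolute value is at least $\frac12$. Let $p_m(B(v))$ be whichever of $p,p'$ has the larger value of $F_m$. Then

$$G(B(v))\ge\frac{G(B')+G(B'')}2+\frac n4,$$

which proves (1).

Finally, set $i_m=p_m(\{1,\dots,n\})$. At time $n-1$, the critical jobs have total deficit at least $rn/4-\delta(n-1)$. In a test slot, $\mathcal A$ gives nothing to noncritical long jobs, so this total decreases by at most $\delta$. In the other remaining slots it does not decrease.

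The final total is thus at least $rn/4-\delta(2n-1)$. It must be at most zero if the critical jobs meet their deadlines. Hence $\delta>r/8$. ∎

In particular, the two time models already differ on 256 processors.

### 2.4 A rounding algorithm for general schedulers

Fix an online continuous-time scheduler $\mathcal A$, which we simulate. For now, assume that all deadlines are at most $T=2^L$, with $L\ge1$.

We compare the laxities of the two schedules by pricing them. A *price table* is a function

$$z:\{1,\dots,T\}\times\{0,\dots,T\}\to[0,1]$$

that is nonincreasing in the row index $k$ and nondecreasing in the column index $d$. The entry $z(k,d)$ is the price of the $k$th unit of laxity of a job with deadline $d$. Let $\mathcal Z_t$ be the compact convex set of tables that vanish in all columns $d\le t$.

For integer $\lambda$, put $V_z(\lambda,d)=\sum_{k\le\lambda}z(k,d)$, and interpolate linearly between integers. Equivalently, $V_z(\lambda,d)$ is the largest value of a fractional selection of $\lambda$ entries from column $d$.

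Set $\varepsilon=1/(6T^2)$ and $\Lambda=8\ln(1+6T^2)$, and define

$$\eta(p)=8\bigl[(p+\varepsilon)\ln(1+p/\varepsilon)-p\bigr].$$

Then $\eta(0)=0$, $\eta''(p)=8/(p+\varepsilon)$, and $0\le\eta(p)\le\Lambda p$ on $[0,1]$.

Let $\mathcal I$ be the set of the $2T-1$ dyadic intervals $[i2^h,(i+1)2^h]\subseteq[0,T]$ with $h\ge0$. Define the convex penalty

$$R(z)=\sum_{[l,r]\in\mathcal I}\ \sum_k\eta\bigl(z(k,r)-z(k,l)\bigr)$$

and the potential

$$\Phi_t=\max_{z\in\mathcal Z_t}\Bigl\{\sum_{j:\,a_j\le t\le d_j}\bigl[V_z(\lambda_j(t),d_j)-V_z(\hat\lambda_j(t),d_j)\bigr]-R(z)\Bigr\}.$$

Jobs with $a_j=t$ or $d_j=t$ contribute zero. Thus $\Phi_0=0$, and both $\Phi_{t-1}$ and $\Phi_t$ can be written as sums over the set $J$ of jobs active in slot $t$.

In slot $t$, abbreviate $\lambda_j=\lambda_j(t-1)$, $\hat\lambda_j=\hat\lambda_j(t-1)$ and $x_j=x_j(t)$. Put

$$\Delta=\lceil(L+1)\Lambda\rceil+4(L+2),\qquad \hat M=\Bigl\lceil\sum_jx_j\Bigr\rceil+\Delta.$$

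Let $Y$ be the set of $y\in[0,1]^J$ with $\sum_jy_j\le\hat M$ and with $y_j=1$ whenever $\hat\lambda_j=0$. For $y\in Y$, define

$$H(y,z)=\sum_{j\in J}\bigl[V_z(\lambda_j-1+x_j,d_j)-V_z(\hat\lambda_j-1+y_j,d_j)\bigr]-R(z).$$

Executing an integral $\hat x\in Y$ gives $\Phi_t=\max_{z\in\mathcal Z_t}H(\hat x,z)$.

**Algorithm 1.** Rounding slot $t$

1. Among the minimizers of $\max_{z\in\mathcal Z_t}H(y,z)$ over $Y$, choose a vector $y$ with the fewest fractional coordinates.
2. Number the jobs with fractional $y_j$ as $1,\dots,q$ in order of deadline.
3. For these jobs, set $\hat x_i=\lfloor y_i+\dots+y_q\rfloor-\lfloor y_{i+1}+\dots+y_q\rfloor$. For all others, set $\hat x_j=y_j$.
4. Run the jobs with $\hat x_j=1$.

### 2.5 Feasibility of the rounded schedule

The proof converts a price table for time $t$ into one for time $t-1$ by inserting the price $u$ of the current slot. The resulting drop in the penalty pays for the rounding.

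For $z\in\mathcal Z_t$ and $u\in[0,1]$, form $z^u$ as follows. Insert $u$ in sorted position into every column $d\ge t$, and discard the smallest entry of that column. Sorted insertion preserves the order between columns, so $z^u\in\mathcal Z_{t-1}$.

For $I=[l,r]\in\mathcal I$, define

$$\gamma_I=\max\Bigl\{0,\ \max_k\min\{u-z(k,l),\ z(k,r)-u\}\Bigr\}.$$

Let $\mathcal I_t$ consist of the intervals with $l\ge t$, and put $\Gamma=\sum_{I\in\mathcal I_t}\gamma_I$.

**Lemma 2.** (Price insertion) $R(z^u)\le R(z)+(L+1)\Lambda u-4\Gamma+4T\varepsilon$.

*Proof.* Since $\eta\ge0$, we may keep the discarded entries as an extra row. Intervals ending before $t$ contribute nothing. Each of the $L+1$ intervals containing slot $t$ has a zero left column, so its contribution grows by $\eta(u)\le\Lambda u$.

Take $I=[l,r]\in\mathcal I_t$. The rows with $z(k,l)<u<z(k,r)$ are consecutive. If there are none, $u$ can be inserted at the same position in both columns. The contribution of $I$ is then unchanged, and $\gamma_I=0$.

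Otherwise, let these rows be $a,\dots,b$. Put $\alpha_k=u-z(k,l)$, which is nondecreasing in $k$, and $\beta_k=z(k,r)-u$, which is nonincreasing. Insertion replaces the differences $\alpha_k+\beta_k$ by

$$\beta_a,\quad\alpha_a+\beta_{a+1},\quad\dots,\quad\alpha_{b-1}+\beta_b,\quad\alpha_b.$$

The function

$$Q(\alpha,\beta)=\eta(\alpha+\beta)-\eta(\alpha)-\eta(\beta)=\int_0^\alpha\!\!\int_0^\beta\frac{8\,ds\,ds'}{s+s'+\varepsilon}$$

is nondecreasing in both arguments. The contribution of $I$ decreases by

$$\sum_{k=a}^bQ(\alpha_k,\beta_k)-\sum_{k=a}^{b-1}Q(\alpha_k,\beta_{k+1}).$$

Let row $k^*$ attain $\gamma_I$. Bound $Q(\alpha_k,\beta_{k+1})$ by $Q(\alpha_k,\beta_k)$ when $k<k^*$, and by $Q(\alpha_{k+1},\beta_{k+1})$ when $k\ge k^*$. The decrease is then at least

$$Q(\alpha_{k^*},\beta_{k^*})\ge Q(\gamma_I,\gamma_I)\ge\frac{8\gamma_I^2}{2\gamma_I+\varepsilon}\ge4\gamma_I-2\varepsilon.$$

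Summing over fewer than $2T$ intervals proves the lemma. ∎

**Lemma 3.** (Connecting path) *Let $z\in\mathcal Z_t$ satisfy $z(k_i,d_i)=u$ for $i=1,\dots,q$, where $k_1<\dots<k_q$ and $1\le d_1<\dots<d_q$. There is a nondecreasing sequence of rows $\kappa(1),\dots,\kappa(d_q)$, with $\kappa(s)=k_1$ for $s\le d_1$ and $k_{i-1}\le\kappa(s)\le k_i$ for $d_{i-1}<s\le d_i$, such that*

$$\sum_{s=1}^{d_q}\bigl[z(\kappa(s),s)-z(\kappa(s),s-1)\bigr]\le2\Gamma+2(L+2)u.$$

*Proof.* For $i\ge2$ and $d_{i-1}<s\le d_i$, let $\kappa(s)$ be the least $k\in[k_{i-1},k_i]$ such that

$$k=k_i\quad\text{or}\quad z(k,s)+z(k+1,s-1)\le2u.$$

Entries are nondecreasing in $s$, so $\kappa$ is nondecreasing. For $k=\kappa(s)$ and $\gamma>0$, two facts follow.

- **(a)** If $z(k,s)>u+\gamma$, then $z(k+1,s-1)<u-\gamma$. Indeed, $z(k_i,s)\le u$ for $s\le d_i$. So $s>d_1$ and $k\ne k_i$, and the inequality in the definition holds for $k$.
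- **(b)** If $s>d_1$ and $z(k,s-1)<u-\gamma$, then $z(k-1,s)>u+\gamma$. Indeed, $z(k_{i-1},s-1)\ge u$. So $k>k_{i-1}$, and the inequality in the definition fails for $k-1$.

Say that slot $s$ *crosses* $v>0$ if $z(\kappa(s),s-1)<v<z(\kappa(s),s)$. Let $\nu(v)$ count these slots. The sum in the lemma equals $\int_0^\infty\nu(v)\,dv$. By (a), $\nu(v)=0$ for $v>2u$.

Fix $0<\gamma<u$ and $v\in\{u-\gamma,u+\gamma\}$. Let $s<s'$ be consecutive among the slots that cross $v$, with rows $k$ and $k'$. A single row crosses $v$ at most once, so $k<k'$. In particular, $s'>d_1$.

Some row is below $u-\gamma$ in column $s-1$ and above $u+\gamma$ in column $s'$:

- If $v=u+\gamma$, take row $k+1$. Use (a) at $s$, together with $z(k+1,s')\ge z(k',s')>v$.
- If $v=u-\gamma$, take row $k'-1$. Use (b) at $s'$, together with $z(k'-1,s-1)\le z(k,s-1)<v$.

Hence the smallest dyadic interval $I$ containing slots $s$ and $s'$ has $\gamma_I>\gamma$. Its midpoint separates the two slots, so different consecutive pairs give different intervals. Since $z$ vanishes up to column $t$, we have $s>t$. So $I$ either belongs to $\mathcal I_t$ or is one of the $L+1$ intervals containing slot $t$. Therefore

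$$\nu(u\pm\gamma)\le L+2+\bigl|\{I\in\mathcal I_t:\gamma_I>\gamma\}\bigr|.$$

Integrating over $0<\gamma<u$ for both signs proves the bound. ∎

**Lemma 4.** (One slot) *Suppose that $\Phi_{t-1}\le1$, that all $\hat\lambda_j$ are nonnegative, and that $\mathcal A$ has no negative laxity at time $t$. Then Algorithm 1 is well defined, runs at most $\hat M$ jobs, keeps all laxities nonnegative, and gives $\Phi_t\le\Phi_{t-1}+1/T$.*

*Proof.* *Step 1: $Y$ is nonempty.* Let $n_0$ count the jobs with $\hat\lambda_j=0$. Take the table with $z(1,d)=1$ for $d\ge t$ and all other entries zero. It lies in $\mathcal Z_{t-1}$, and its penalty is at most $(L+1)\Lambda$. Since $\min\{\lambda_j,1\}\ge1-x_j$,

$$1\ge\Phi_{t-1}\ge\sum_j(1-x_j)-(|J|-n_0)-(L+1)\Lambda.$$

Thus $n_0\le\sum_jx_j+(L+1)\Lambda+1\le\hat M$.

The vector $\hat x$ is binary, agrees with $y$ on its integral coordinates, and has no larger sum. So $\hat x\in Y$, which gives the claims about load and laxity.

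*Step 2: the fractional jobs are ordered.* Since $\hat\lambda_j$ is an integer, $H$ is affine in $y$. For $\hat\lambda_j\ge1$, the coefficient of $y_j$ is $-z(\hat\lambda_j,d_j)$.

Suppose two fractional jobs satisfy $\hat\lambda_i\le\hat\lambda_j$ and $d_i\ge d_j$. Moving allocation from $j$ to $i$ then increases $H$ for no table. We could continue until one coordinate becomes integral, contrary to the choice of $y$. Hence the fractional jobs have strictly increasing deadlines $d_1<\dots<d_q$ and strictly increasing laxities $k_i=\hat\lambda_i\ge1$.

*Step 3: the fractional move.* The function $H$ is continuous, affine in $y$ and concave in $z$. By the minimax theorem (Sion, 1958), there is a $z\in\mathcal Z_t$ such that $(y,z)$ is a saddle point.

In particular, $y$ maximizes $\sum w_jy_j$ over $Y$, where $w_j=z(\hat\lambda_j,d_j)$ and the sum is over the jobs with $\hat\lambda_j\ge1$. So there is a threshold $u\in[0,1]$ such that

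- $y_j=1$ if $w_j>u$, and $y_j=0$ if $w_j<u$;
- $u=0$ unless $\sum_jy_j=\hat M$.

Every fractional job has $w_j=u$.

Selecting a fraction $1-x_j$ of the inserted entry shows that

$$V_{z^u}(\lambda_j,d_j)\ge V_z(\lambda_j-1+x_j,d_j)+u(1-x_j).$$

For the other schedule, equality holds:

$$V_{z^u}(\hat\lambda_j,d_j)=V_z(\hat\lambda_j-1+y_j,d_j)+u(1-y_j).$$

Indeed, both sides are zero if $\hat\lambda_j=0$. Otherwise both equal $V_z(\hat\lambda_j-1,d_j)+\max\{w_j,u\}$.

Moreover, $u\sum_j(y_j-x_j)\ge u\Delta$. Using $z^u\in\mathcal Z_{t-1}$ and then Lemma 2, we obtain

$$H(y,z)\le\Phi_{t-1}+R(z^u)-R(z)-u\Delta\le\Phi_{t-1}-4\Gamma-4(L+2)u+4T\varepsilon.\tag{2}$$

If $q=0$, then $\Phi_t=H(y,z)$ and we are done.

*Step 4: the rounding.* Let $\kappa$ be given by Lemma 3. Take any $z'\in\mathcal Z_t$, and put

$$p_s=z(\kappa(s),s)-z(\kappa(s),s-1),\qquad p'_s=z'(\kappa(s),s)-z'(\kappa(s),s-1).$$

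Write $w'_i=z'(k_i,d_i)$, with $w'_0=0$ and $d_0=0$. Moving to a higher-numbered row cannot increase $z'$. Following $\kappa$ therefore gives

$$w'_i-w'_{i-1}\le\sum_{d_{i-1}<s\le d_i}p'_s.$$

The suffix errors $\sigma_i=\sum_{h=i}^q(y_h-\hat x_h)$ lie in $[0,1)$, and every $p'_s$ is nonnegative. Summation by parts yields

$$H(\hat x,z')-H(y,z')=\sum_{i=1}^q\sigma_i(w'_i-w'_{i-1})\le\sum_sp'_s.\tag{3}$$

Let $E(p',p)=\eta(p')-\eta(p)-\eta'(p)(p'-p)\ge0$. The table $z$ maximizes $H(y,\cdot)$ over a convex set, so the derivative in the direction $z'-z$ is nonpositive. Consequently, $H(y,z)-H(y,z')$ is at least the sum of the remainders $E$ over all terms of $R$. Keeping only row $\kappa(s)$ of each unit interval $[s-1,s]$, we get

$$H(y,z')\le H(y,z)-\sum_sE(p'_s,p_s).\tag{4}$$

With $a=p+\varepsilon$ and $b=p'+\varepsilon$, we have $E(p',p)=8[b\ln(b/a)-b+a]$. The expression $b-E$ is largest at $b=ae^{1/8}$. Hence

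$$p'-E(p',p)\le8(e^{1/8}-1)a\le2(p+\varepsilon).$$

Combining this with (3), (4) and Lemma 3 gives

$$H(\hat x,z')\le H(y,z)+4\Gamma+4(L+2)u+2T\varepsilon.$$

By (2), the right side is at most $\Phi_{t-1}+6T\varepsilon=\Phi_{t-1}+1/T$. Maximizing over $z'$ completes the proof. ∎

**Theorem 3.** *Let $D\ge2$ be an integer, and let $\mathcal A$ be an online continuous-time scheduler. There is an online discrete-time scheduler with the following property. On every input with relative deadlines at most $D$ on which $\mathcal A$ meets all deadlines, it also meets all deadlines, and its load in each slot exceeds that of $\mathcal A$ by at most $O(\log^2D)$.*

*Proof.* For $g=0,1,\dots$, let group $g$ contain the jobs with $gD\le a_j<(g+1)D$. These jobs are active only within $[gD,(g+2)D]$. Let $T$ be the least power of two with $T\ge2D$.

Run a separate copy of Algorithm 1 for each group, with time origin $gD$, on the allocations that $\mathcal A$ gives to that group. By Lemma 4 and induction, $\Phi_t\le t/T$ for $0\le t\le T$, and no laxity becomes negative.

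At most two groups are active in any slot. The load therefore exceeds that of $\mathcal A$ by at most $2\Delta+2=O(\log^2D)$. ∎

**Corollary 2.** *Consider a sporadic task system with integer parameters, integer arrival times, and relative deadlines at most the periods and at most $D$. If it can be scheduled online in continuous time on $M$ processors, then it can be scheduled online in discrete time on $M+O(\log^2D)$ processors.*

*Proof.* Apply Theorem 3 to a scheduler that succeeds on all job sequences of the system. ∎

## 3 Discussion

The two rounding methods have different computational costs. Theorem 1 adds $O(NM)$ operations to the $O(N^3\log N)$ that Cho and Easwaran give for continuous-time fn-EDF. The operation count per boundary is thus independent of the periods, whereas their discrete-time version is pseudo-polynomial. Corollary 1 also supplies the discrete-time extension to sporadic tasks that they left open. In that case the scheduler is invoked in every slot during which some task has no active job.

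Algorithm 1 solves a convex-concave problem over tables with $O(D^2)$ entries in every slot. It establishes how many processors suffice, and we make no claim about its practical overhead or its number of preemptions.

We have not determined whether the worst-case price is $\Theta(\log D)$. The upper bound has one logarithm from the dyadic scales and another from the slope of $\eta$. Also, the family in Theorem 2 is not presented as the set of all job sequences of a sporadic task system. The theorem therefore does not show that the additional processors in Corollary 2 are necessary.

## 4 Related work

The flow formulation of deadline scheduling goes back to Horn (1974). Bonifaci and Marchetti-Spaccamela (2010) proved that the two time models give the same notion of feasibility for constrained-deadline sporadic systems. In that equivalence the schedule may depend on the whole job sequence. Online schedulers are known to be weaker than offline ones on multiprocessors (Hong and Leung, 1992; Fisher et al., 2010). Theorem 2 compares two schedulers that are both online and have the same information.

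Optimal discrete-time scheduling of implicit-deadline tasks is well established. It is achieved by Pfair algorithms (Baruah et al., 1996; Srinivasan and Anderson, 2006), BF (Zhu et al., 2003) and BF² (Nelissen et al., 2014), all of which track constant rates. The active-job network and the induction that carries its feasibility across arrivals are due to Cho and Easwaran (2018). U-EDF (Nelissen et al., 2012) also reserves capacity for future jobs, in continuous time.

The tight-set argument in Theorem 1 is standard polymatroid reasoning (Edmonds, 1970). Lemma 1 is what allows it to be used with fractional capacities. Harks (2026) treats the rounding of general polymatroid ranks, where direct rounding can destroy submodularity.

Tracking varying rates with small lag is the subject of the chairman assignment problem (Tijdeman, 1980; Liu and Reis, 2026) and of cup games. With $n$ cups, backlog $O(\log n)$ is achievable for a fixed number of processors (Kuszmaul, 2020). The optimal deterministic backlog becomes $\Theta(n)$ when that number varies (Kuszmaul and Westover, 2021). Such bounds limit how far a job falls behind, but do not make it finish on time. Lossless online rounding has also been studied with the goal of preserving marginal probabilities, for matchings (Buchbinder et al., 2023) and for unit-job reservations (He, 2026).

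Using a regularized maximum as a potential is a technique from online learning and discrepancy theory (Allen-Zhu et al., 2015; Pesenti and Vladu, 2023), where dyadic decompositions are also standard. The steps specific to our setting are Lemmas 2 and 3, which show that inserting the price of a slot pays for rounding that slot.

## 5 Conclusion

The fluid network of Cho and Easwaran serves both time models. Its nested structure lets the first window be rounded safely, even when no complete flow is integral. Arbitrary online schedulers cannot always be rounded for free. With relative deadlines at most a known $D$, the worst case requires $\Omega(\log D)$ additional processors, and $O(\log^2D)$ always suffice.

## References

Allen-Zhu, Z., Liao, Z., & Orecchia, L. 2015. Spectral sparsification and regret minimization beyond matrix multiplicative updates. *STOC*.

Baruah, S. K., Cohen, N. K., Plaxton, C. G., & Varvel, D. A. 1996. Proportionate progress: A notion of fairness in resource allocation. *Algorithmica*, 15(6), 600–625.

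Bonifaci, V., & Marchetti-Spaccamela, A. 2010. Feasibility analysis of sporadic real-time multiprocessor task systems. arXiv:1004.2033.

Buchbinder, N., Naor, J., & Wajc, D. 2023. Lossless online rounding for online bipartite matching (despite its impossibility). *SODA*.

Cho, H., & Easwaran, A. 2018. Flow network models for online scheduling real-time tasks on multiprocessors. arXiv:1810.08342.

Edmonds, J. 1970. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 69–87.

Fisher, N., Goossens, J., & Baruah, S. 2010. Optimal online multiprocessor scheduling of sporadic real-time tasks is impossible. *Real-Time Systems*, 45, 26–71.

Harks, T. 2026. Uniqueness, proximity, and scaling in atomic splittable polymatroid congestion games. arXiv:2611.25757.

He, C. 2026. A note on lossless online rounding for unit-job reservations. arXiv:2612.31276.

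Hong, K. S., & Leung, J. Y.-T. 1992. On-line scheduling of real-time tasks. *IEEE Transactions on Computers*, 41(10), 1326–1331.

Horn, W. A. 1974. Some simple scheduling algorithms. *Naval Research Logistics Quarterly*, 21(1), 177–185.

Kuszmaul, W. 2020. Achieving optimal backlog in the vanilla multi-processor cup game. *SODA*.

Kuszmaul, W., & Westover, A. 2021. The variable-processor cup game. *ITCS*. arXiv:2012.00127.

Liu, S., & Reis, V. 2026. Weighted chairman assignment and flow-time scheduling. *ITCS*. arXiv:2511.18546.

McNaughton, R. 1959. Scheduling with deadlines and loss functions. *Management Science*, 6(1), 1–12.

Nelissen, G., Berten, V., Nélis, V., Goossens, J., & Milojevic, D. 2012. U-EDF: An unfair but optimal multiprocessor scheduling algorithm for sporadic tasks. *ECRTS*.

Nelissen, G., Su, H., Guo, Y., Zhu, D., Nélis, V., & Goossens, J. 2014. An optimal boundary fair scheduling. *Real-Time Systems*, 50(4), 456–508.

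Pesenti, L., & Vladu, A. 2023. Discrepancy minimization via regularization. *SODA*.

Sion, M. 1958. On general minimax theorems. *Pacific Journal of Mathematics*, 8(1), 171–176.

Srinivasan, A., & Anderson, J. H. 2006. Optimal rate-based scheduling on multiprocessors. *Journal of Computer and System Sciences*, 72(6), 1094–1117.

Tijdeman, R. 1980. The chairman assignment problem. *Discrete Mathematics*, 32(3), 323–330.

Zhu, D., Mossé, D., & Melhem, R. 2003. Multiple-resource periodic scheduling problem: How much fairness is necessary? *RTSS*.
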